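# Complex KDA Revisited: Short Proofs of Its Single-Layer Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex KDA (CKDA) is a linear RNN whose orthogonal transitions are a Householder reflection times a diagonal sign matrix. Siems et al. (2026) proved that one CKDA layer tracks every finite subgroup of $SO(3)$, in dimension two, three or four according to the group. We give a short proof of the full theorem. Its hardest case rests on one observation. On the quaternions, a suitably gated transition with key $a$ acts as $x\mapsto axa$. The state is therefore a map $x\mapsto\ell xr$, and dividing by its value at $1$ leaves the tracked rotation. We also give short proofs of two companion theorems: the characterization of orthogonal diagonal-plus-rank-one matrices, and the spectral obstruction to tracking $S_5$. Our proof of the obstruction removes the assumption that transitions are non-expansive.

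## 1 Introduction

A linear recurrent neural network (RNN) multiplies its state by an input-dependent matrix at each step. The admissible matrices determine which running group products it can track. Reflections give parity (Grazzi et al., 2025), and products of several reflections give larger groups (Siems et al., 2025). CKDA (Siems et al., 2026) widens the parameter ranges of Kimi Delta Attention (Kimi Team, 2025), so that one step can combine an arbitrary reflection with coordinate sign flips.

The main theorem of Siems et al. (2026), their Theorem 3, shows that such steps suffice for all finite rotation groups of three-dimensional space. Their Theorem 1 identifies the available orthogonal matrices, and their Theorem 4 excludes $S_5$. We reprove all three, keeping their numbering and using none of their lemmas. Our contributions are:

- **The main theorem (Theorem 3).** Two quaternion identities replace the matrix analysis of the $A_5$ tracker, and a two-case argument replaces the analysis of the cube's axes. We obtain the same dimensions, state bound and exact-arithmetic guarantee.
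- **Orthogonal transitions (Theorem 1).** The characterization follows from one identity for the inner products of the columns.
- **The $S_5$ obstruction (Theorem 4).** Sylow's theorem replaces the classification of finite rotation groups and the icosahedral computation. A counting argument replaces the norm estimates, so the result also covers expansive transitions.

## 2 Background & Related Work

**Linear RNNs.** On input $g$, a head updates its real matrix state by

$$X\longmapsto A_gX+B_g. \tag{1}$$

In CKDA, $A_g=(I-\beta kk^\top)\operatorname{Diag}(\alpha)$ and $B_g=\beta kv^\top$. The unit key $k$, the value $v$, the rate $\beta\in[0,2]$ and the gate $\alpha\in[-1,1]^d$ all depend on $g$. Write $H_k=I-2kk^\top$. A *sign diagonal* is a diagonal matrix with diagonal entries $\pm1$. A *signed-Householder matrix* is a product $H_kS$ with $S$ a sign diagonal, so it is a CKDA transition with $\beta=2$.

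**Existing proofs.** The only complete proofs of the three theorems that we know are those of Siems et al. (2026), who remark that Theorem 1 can also be derived from Ionascu (2001). Our four-dimensional transitions are theirs. They point to the quaternionic origin of the construction, but verify it through actions on skew-symmetric matrices. Our $S_4$ matrices agree with theirs up to signs and the order of the axes. For $S_5$ we keep their outline: pass to differences of states, compare a five-cycle with its conjugate by a transposition, and work in four dimensions. Table 1 lists the steps that change.

**Quaternions and rotation-based recurrences.** The quaternion formula for a reflection is classical (Coxeter, 1946), as is its use to obtain finite reflection groups from finite quaternion groups (Humphreys, 1990, §2.13). Shikder et al. (2026) track $A_5$ by one-sided quaternion multiplication and exclude $S_5$ for one layer of quaternion channels. Jia (2026) excludes $S_5$ for heads in $SO(3)$, $SU(2)$ and $SO(4)$, and also uses commutativity of odd Sylow subgroups as an obstruction. Rochau (2026) characterizes tracking in terms of depth and block sizes. These obstructions restrict the size of the blocks, whereas Theorem 4 allows any dimension.

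**Finite semigroups.** Our reduction uses a word whose image is as small as possible. This is the standard way to find a group in the minimal ideal of a finite transformation semigroup (see Rhodes and Steinberg, 2009).

## 3 Motivation: From Reflections to Quaternions

Identify $\mathbb R^4$ with the quaternions $\mathbb H$, with inner product $\langle a,b\rangle=\operatorname{Re}(a\bar b)=\operatorname{Re}(\bar ab)$. Let $\mathbb U$ be the group of unit quaternions. For $a\in\mathbb U$, let $\pi(a)$ be the map $x\mapsto ax\bar a$ on the imaginary quaternions. We use the classical fact that $\pi:\mathbb U\to SO(3)$ is a surjective homomorphism with kernel $\{\pm1\}$ (see Coxeter, 1946).

**Reflections.** Since $2\langle a,x\rangle=a\bar x+x\bar a$, unit quaternions $a,b$ satisfy

$$H_ax=x-(a\bar x+x\bar a)a=-a\bar xa,\qquad H_aH_bx=(a\bar b)\,x\,(\bar ba). \tag{2}$$

**One step.** The reflection along the quaternion $1$ is the sign diagonal $H_1=\operatorname{Diag}(-1,1,1,1)$. With this gate and key $a$, the CKDA transition is

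$$H_aH_1x=axa. \tag{3}$$

**Many steps.** Starting from $I$, the keys $a_1,\dots,a_t$ produce the state $X:x\mapsto\ell xr$, where $\ell=a_t\cdots a_1$ and $r=a_1\cdots a_t$. The left factor is the running product we want. The right factor cancels against $X(1)=\ell r$:

$$X(x)\,\overline{X(1)}=\ell xr\,\bar r\bar\ell=\ell x\bar\ell. \tag{4}$$

Thus the state determines the rotation $\pi(\ell)=\pi(a_t)\cdots\pi(a_1)$.

**Table 1: Ingredients of the proofs.**

| Step | Siems et al. (2026) | This paper |
|---|---|---|
| Tracking $A_5$ | Two invariant spaces of skew matrices, Givens generators, a block formula for the decoder, Rodrigues' formula, a kernel computation | Equations (3) and (4) |
| Realizing $S_4$ | An axis criterion, the list of cube axes, a change of frame checked on seven axes | Two cases for the image of $\{1,2\}$ |
| Theorem 1 | Symmetrizing by signs, then solving for the reflection's normal | Equation (5) |
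| $S_5$: reduction | A norm-minimizing idempotent, orthogonal projection, recentering, a second pass over the heads | A word with smallest image |
| $S_5$: contradiction | Classification of finite rotation groups, icosahedral coordinates, the trace of a commutator | Sylow's theorem |

## 4 Structure of Orthogonal Transitions

**Theorem 1 (Orthogonal diagonal-plus-rank-one matrices).** *If $D$ is diagonal and the real matrix $A=D+uv^\top$ is orthogonal, then $A$ is signed-Householder.*

**Intuition.** If $v$ has three or more nonzero entries, orthogonality forces $D$ to be a sign diagonal. Then $AD$ fixes a hyperplane. Otherwise the problem is planar and is covered by the following lemma, which we also use for the main theorem. Appendix A contains both proofs.

**Lemma 2 (Two free columns).** *An orthogonal matrix $A$ with $Ae_i=\pm e_i$ for all but at most two indices $i$ is signed-Householder.*

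## 5 State-Tracking Expressivity

**Tracking a group.** The inputs are all elements of a finite group $G$. A layer *tracks* $G$ if a fixed function of its state equals $g_t\cdots g_1$ after every input word $g_1,\dots,g_t$. A head *realizes* $G$ if it has no additive term and $g\mapsto A_g$ is a faithful representation. Started at $I$, such a head also tracks $G$. Appendix B gives the readout and arithmetic conventions.

**Single-layer expressivity.** The main theorem is the following.

**Theorem 3 (Finite rotation groups in one layer).** *One CKDA head, with orthogonal transitions and a fixed exact datatype, can*

1. *realize any finite cyclic or dihedral group in dimension $2$;*
2. *realize $S_4$ and $A_4$ in dimension $3$;*
3. *track any finite group isomorphic to a subgroup of $SO(3)$, including $A_5$, in dimension $4$.*

*Proof sketch.* Part 1 follows from Lemma 2. For part 2, let $S_4$ permute the vertices of a regular tetrahedron, with axes chosen so that $(12)$ and $(34)$ are sign diagonals. Every permutation either preserves the third axis or is one transposition away from a sign diagonal. For part 3, take as key a quaternion lift of the input and decode by (4). The factors $\ell$ and $r$ stay in a finite group. Appendices C.1 and C.2 give the complete proof.

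**Limits of one layer.** The next statement implies Theorem 4 of Siems et al. (2026). Their version also assumes $\|A_g\|_2\le1$ and imposes the spectral condition on every input.

**Theorem 4 (Obstruction to $S_5$ without a norm bound).** *Consider a layer of finitely many independent heads of the form (1), each reaching finitely many states. Suppose that, for some five-cycle $g$, the matrix $A_g$ of each head has at most two non-real eigenvalues of modulus one, counted with algebraic multiplicity. Then the layer does not track $S_5$, whatever its dimensions, additive terms and joint decoder.*

*Proof sketch.* On a smallest image of the reachable set, the updates induce a finite group that maps onto $S_5$. Some element above a five-cycle rotates at most one plane in each head. By (2), this element and a conjugate of it lift to tuples of unit quaternions with equal real parts. Sylow's theorem lets us conjugate the second tuple until each coordinate equals that of the first or its inverse. This is impossible when the two five-cycles are conjugate by a transposition. Appendices C.3 and C.4 give the complete proof.

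## 6 Conclusion

The formula for two quaternion reflections explains both sides of the single-layer theory. Its left factor carries the running product, which gives $A_5$. Its two factors have a real part determined by the angle between the mirrors, which excludes $S_5$.

**Limitations.** As in the original work, arithmetic is exact and the obstruction assumes finitely many reachable states. We do not revisit the multilayer theorem of Siems et al. (2026) or their three-dimensional obstruction for $A_5$.

# Supplementary Material

- Appendix A proves Lemma 2 and Theorem 1.
- Appendix B fixes the tracking and arithmetic conventions.
- Appendix C proves Theorems 3 and 4.

**Notation.** The vectors $e_i$ form the standard basis. Maps and permutations compose from right to left. Apart from linear algebra and the map $\pi$ of Section 3, we use three textbook facts:

- $A_5$ is isomorphic to the rotation group of the icosahedron.
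- In a finite group, every $5$-subgroup lies in a Sylow $5$-subgroup, and any two Sylow $5$-subgroups are conjugate.
- A nontrivial finite $5$-group has a nontrivial center.

## A Characterization of orthogonal transitions

*Proof of Lemma 2.* Let $J$ be a set of one or two indices containing the exceptional ones. Choose a sign diagonal $S$ with $Se_i=Ae_i$ for $i\notin J$, and choose its signs on $J$ so that $\det(AS)=-1$. Then $AS$ fixes each $e_i$ with $i\notin J$. On the remaining line or plane it is orthogonal with determinant $-1$, hence a reflection. So $AS=H_k$ for some unit vector $k$, and $A=H_kS$. ∎

*Proof of Theorem 1.* The $i$th column of $A$ is the unit vector $d_ie_i+v_iu$. If $v$ has at most two nonzero entries, Lemma 2 applies. Otherwise put $w=Du+\tfrac12\|u\|^2v$. Orthonormality of the columns reads

$$v_iw_j+v_jw_i=(1-d_i^2)\,\delta_{ij}. \tag{5}$$

Hence the ratios $w_i/v_i$, taken over the support of $v$, sum to zero in pairs. There are at least three of them, so they all vanish. Thus $v_iw_i=0$ for every $i$, and (5) gives $D^2=I$.

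The orthogonal matrix $AD=I+u(Dv)^\top$ now fixes a hyperplane pointwise, so it is a reflection $H_k$ or the identity. In the first case $A=H_kD$. In the second, $A=D$ and Lemma 2 applies. ∎

## B Tracking and arithmetic conventions

We use the model of Siems et al. (2026). The state of a layer is the tuple $X=(X^{(h)})_h$ of its head states, each updated by (1). For a word $w=(g_1,\dots,g_t)$, let $T_w$ be the composite update, let $A_w^{(h)}$ be its linear part in head $h$, and put $[w]=g_t\cdots g_1$. The *reachable set* $\mathcal R$ consists of all states $T_wX_0$, including the prescribed initial state $X_0$. A decoder $f$ that tracks $G$ satisfies

$$f(T_wX)=[w]\,f(X)\qquad(X\in\mathcal R). \tag{6}$$

A CKDA head is read through $X^\top q$ for a unit query $q$, followed by a feed-forward map that may implement any finite lookup table. A *fixed exact datatype* is a finite subset of a real algebraic number field that contains every scalar the computation uses, on words of any length. The next lemma handles both requirements. Its choice of query follows Siems et al. (2026).

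**Lemma 5 (Exact implementation).** *Suppose signed-Householder matrices $A_g$ with algebraic entries track $G$ from $X_0=I$, with $B_g=0$ and $\mathcal R$ finite. Then one CKDA head implements this tracker with a fixed query and a fixed exact datatype.*

*Proof.* Write $A_g=H_kS$. The key is algebraic because $2kk^\top=I-A_gS$. Use the gate $S$, the rate $2$ and the value $0$.

Choose a nonzero rational vector outside the finitely many proper subspaces $\ker\big((X-Y)^\top\big)$, where $X\ne Y$ lie in $\mathcal R$. Normalize it to obtain $q$. Then $X^\top q$ determines $X$, so a lookup table returns $f(X)$.

Only finitely many pairs of state and input occur. Hence updates and readouts involve only finitely many scalars, including intermediate ones. These are real algebraic numbers, so they lie in one real number field. ∎

## C Single-layer finite-group expressivity

### C.1 Realizing $S_4$ via the tetrahedron

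**Proposition 6 (Tetrahedral realization).** *$S_4$ has a faithful representation by $3\times3$ signed-Householder matrices with entries in $\mathbb Q(\sqrt2)$.*

*Proof.* Let $S_4$ permute the coordinates of $V=\{x\in\mathbb R^4:\sum_ix_i=0\}$. This action is orthogonal and faithful, and the transposition $(ij)$ acts as the reflection along $e_i-e_j$. Use the orthonormal basis

$$b_1=\tfrac1{\sqrt2}(1,-1,0,0),\qquad b_2=\tfrac1{\sqrt2}(0,0,1,-1),\qquad b_3=\tfrac12(1,1,-1,-1).$$

All matrix entries then lie in $\mathbb Q(\sqrt2)$. The transpositions $(12)$ and $(34)$ act as sign diagonals. They generate the stabilizer of the set $\{1,2\}$, so this whole stabilizer acts by sign diagonals.

Let $g\in S_4$. If $g\{1,2\}$ is $\{1,2\}$ or $\{3,4\}$, then $gb_3=\pm b_3$ and Lemma 2 applies. Otherwise $g\{1,2\}$ shares exactly one point with $\{1,2\}$, so some transposition $t$ carries it back to $\{1,2\}$. Then $g=t\cdot(tg)$ is a reflection times a sign diagonal. ∎

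### C.2 Tracking finite rotation groups in four dimensions

**Proposition 7 (Quaternion tracker).** *Every finite group $G\subset SO(3)$ is tracked from $X_0=I$, without additive terms, by $4\times4$ signed-Householder matrices with algebraic entries. At most $2|G|^2$ states are reachable.*

*Proof.* The group $\widetilde G=\pi^{-1}(G)$ has $2|G|$ elements. For each $g\in G$, choose $a_g\in\widetilde G$ with $\pi(a_g)=g$, and put $A_g=H_{a_g}H_1$. By (3), the state after $g_1,\dots,g_t$ is

$$X:x\mapsto\ell xr,\qquad \ell=a_{g_t}\cdots a_{g_1}\in\widetilde G,\qquad r=a_{g_1}\cdots a_{g_t}\in\widetilde G.$$

Let $f(X)$ be the map $x\mapsto X(x)\overline{X(1)}$ on the imaginary quaternions. By (4), $f(X)=\pi(\ell)=g_t\cdots g_1$. The pairs $(\ell,r)$ and $(-\ell,-r)$ give the same state, so there are at most $2|G|^2$ states.

It remains to choose coordinates. For $a,b\in\widetilde G$, the quaternion $a\bar b$ has finite order. Hence $\langle a,b\rangle=\operatorname{Re}(a\bar b)$ is the real part of a root of unity, and is algebraic. Apply Gram–Schmidt to the elements of $\widetilde G$, starting with $1$, and complete the result to an orthonormal basis of $\mathbb H$. In this basis every $a_g$ has algebraic coordinates, and $H_1$ is still $\operatorname{Diag}(-1,1,1,1)$. ∎

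*Proof of Theorem 3.* The rotation through $2\pi/n$ generates a copy of $\mathbb Z_n$ in $O(2)$. Together with $\operatorname{Diag}(1,-1)$ it generates the dihedral group of order $2n$. All these matrices have algebraic entries and are signed-Householder by Lemma 2. Proposition 6 realizes $S_4$ and, by restriction, $A_4$. Proposition 7 tracks every finite subgroup of $SO(3)$, including the icosahedral group $A_5$. In each case Lemma 5 supplies the CKDA head and its datatype. ∎

### C.3 Reduction to a finite group

The next proposition handles the additive terms and all heads at once.

**Proposition 8 (Smallest image).** *Suppose a layer with finitely many heads tracks a finite group $G$ and has a finite reachable set. Let $g\in G$ be such that each $A_g^{(h)}$ has at most two non-real eigenvalues of modulus one, with multiplicity. Then there are*

- *a finite group $\Gamma$ and a surjective homomorphism $p:\Gamma\to G$,*
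- *orthogonal representations $\rho_h$ of $\Gamma$, one per head, whose direct sum is faithful, and*
- *an element $\gamma\in\Gamma$ with $p(\gamma)=g^2$ and $\operatorname{rank}(\rho_h(\gamma)-I)\le2$ for all $h$.*

*Proof.* *Step 1: The group.* Choose a word $z$ for which $\mathcal M=T_z(\mathcal R)$ has as few elements as possible. For every word $w$, the map $\sigma_w=T_zT_w|_{\mathcal M}$ sends $\mathcal M$ into itself. Its image is $T_zT_wT_z(\mathcal R)$, so minimality makes it a permutation. These permutations are closed under composition, and hence form a finite group $\Gamma$.

By (6), $f(\sigma_wX)=[z][w]f(X)$ for $X\in\mathcal M$. Therefore $p(\sigma_w)=[z][w]$ is a well-defined homomorphism. It is surjective because $[w]$ takes every value in $G$.

*Step 2: The representations.* Additive terms cancel in differences:

$$(T_wX-T_wY)^{(h)}=A_w^{(h)}(X-Y)^{(h)}. \tag{7}$$

Let $V_h$ be the span of the columns of all $(X-Y)^{(h)}$ with $X,Y\in\mathcal R$. Let $W_h\subseteq V_h$ be the corresponding span for $X,Y\in\mathcal M$. By (7), $A_z^{(h)}A_w^{(h)}$ preserves $W_h$, and its restriction to $W_h$ depends only on $\sigma_w$. These restrictions form a representation $\rho_h$ of $\Gamma$. Averaging an inner product over $\Gamma$ makes it orthogonal.

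An element acting trivially on every $W_h$ preserves all differences in $\mathcal M$. It is then a translation of a finite set onto itself, so it is the identity. Thus the direct sum is faithful.

*Step 3: The element.* Since $\mathcal R$ is finite, $T_g^{N+L}=T_g^N$ on $\mathcal R$ for some $N,L\ge1$. Fix a head and write $A=A_g^{(h)}$. By (7), the subspace $U=A^NV_h$ is invariant and $A^L=I$ on $U$. So $A|_U$ is diagonalizable over $\mathbb C$, and its eigenvalues have modulus one. By hypothesis, all but at most two of them are $\pm1$. Hence $(A^2-I)A^N$ has rank at most two on $V_h$.

Let $w$ and $w'$ consist of $N$ and $N+2$ copies of $g$. In every head,

$$\rho_h(\sigma_{w'})-\rho_h(\sigma_w)=A_z^{(h)}(A^2-I)A^N\big|_{W_h}$$

has rank at most two. The element $\gamma=\sigma_w^{-1}\sigma_{w'}$ therefore satisfies the rank bound, and $p(\gamma)=([z]g^N)^{-1}[z]g^{N+2}=g^2$. ∎

### C.4 The obstruction to tracking $S_5$

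Put $c=(12345)$ and $c'=(12)\,c\,(12)=(21345)$.

**Proof idea.** A tracker would give two tuples of unit quaternions that have equal real parts and map to $c$ and $c'$. Lemma 9, proved afterwards, shows that no such tuples generate a finite group.

*Proof of Theorem 4.* Suppose a layer with $m$ heads tracks $S_5$. Its reachable set lies in a product of $m$ finite sets, so Proposition 8 applies. Add trivial summands so that each $\rho_h$ has dimension at least four.

*Two rotations in each head.* Put $\xi=\gamma^2$. Its image $p(\xi)=g^4$ is a five-cycle, and we name the five objects so that it is $c$. Each $\rho_h(\xi)$ has determinant one and fixes a subspace of codimension two pointwise. It is thus a planar rotation, possibly trivial, and equals $H_{a_h}H_{b_h}$ for some unit vectors $a_h,b_h$.

Choose $\tau\in\Gamma$ with $p(\tau)=(12)$, and put $\eta=\tau\xi\tau^{-1}$. Then $p(\eta)=c'$ and $\rho_h(\eta)=H_{a'_h}H_{b'_h}$, where $a'_h=\rho_h(\tau)a_h$ and $b'_h=\rho_h(\tau)b_h$.

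*Lift to quaternions.* In each head, choose a four-dimensional subspace containing $a_h,b_h,a'_h,b'_h$, and identify it isometrically with $\mathbb H$. Both rotations fix its orthogonal complement pointwise. By faithfulness, we may regard the group generated by $\xi$ and $\eta$ as a subgroup of $SO(4)^m$.

Let $\Phi:\mathbb U^{2m}\to SO(4)^m$ be the homomorphism that sends $(\ell_h,r_h)_h$ to the maps $v\mapsto\ell_hv\bar r_h$. Its kernel is finite, because $\ell v\bar r=v$ for all $v$ forces $\ell=r=\pm1$. By (2), the tuples

$$x=(a_h\bar b_h,\ \bar a_hb_h)_h,\qquad y=(a'_h\bar b'_h,\ \bar a'_hb'_h)_h$$

satisfy $\Phi(x)=\xi$ and $\Phi(y)=\eta$. They therefore generate a finite group, on which $p\circ\Phi$ sends $x$ to $c$ and $y$ to $c'$. All four quaternions belonging to head $h$ have real part $\langle a_h,b_h\rangle=\langle a'_h,b'_h\rangle$. This contradicts Lemma 9. ∎

**Lemma 9 (Tuples with equal real parts).** *Let $x,y\in\mathbb U^n$ generate a finite group $F$, and suppose $\operatorname{Re}x_j=\operatorname{Re}y_j$ for all $j$. Then no homomorphism $\varphi:F\to S_5$ has $\varphi(x)=c$ and $\varphi(y)=c'$.*

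*Proof.* Suppose $\varphi$ exists. Its image lies in $A_5$, since $c$ and $c'$ are even. Write $|F|=5^sr$ with $5\nmid r$, and replace $x,y$ by their $r^4$-th powers, keeping $F$. Their orders become powers of five. Their images are unchanged, because $r^4\equiv1\pmod5$. Their real parts still agree, because taking a $k$th power turns the real part $\cos\theta$ into $\cos k\theta$.

By Sylow's theorem, some conjugate $\tilde y$ of $y$ in $F$ lies in a $5$-subgroup $P$ that contains $x$. Conjugation preserves real parts. Put $u=x\tilde y$ and $v=x\tilde y^{-1}$.

*In every coordinate, $u$ or $v$ is trivial.* The $j$th projection of $P$ is a finite $5$-group of unit quaternions. If it is nontrivial, it has a central element $q\neq1$. This element has odd order, so it is not real, and its centralizer in $\mathbb H$ is $\mathbb R+\mathbb Rq\cong\mathbb C$. In all cases, then, $x_j$ and $\tilde y_j$ lie in one copy of $\mathbb C$. They have modulus one and equal real parts, so $\tilde y_j=x_j^{\pm1}$. Thus $u_j=1$ or $v_j=1$. Consequently $u$ commutes with $yvy^{-1}$.

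*Both $u$ and $v$ map to generators of $\langle c\rangle$.* The image $\varphi(P)$ is a $5$-subgroup of $S_5$ containing $c$, so it equals $\langle c\rangle$. Its element $\varphi(\tilde y)$ is conjugate to $c'$ by an even permutation, hence to $c$ by an odd one. The permutations that conjugate $c$ to $c^{\pm1}$ are the ten symmetries of a pentagon, and all of them are even. Therefore $\varphi(\tilde y)=c^{\pm2}$, and $\{\varphi(u),\varphi(v)\}=\{c^3,c^{-1}\}$.

The two statements together show that $c$ commutes with $c'c\,c'^{-1}=(31452)$. But the two products of these permutations send $1$ to $5$ and to $3$, a contradiction. ∎

**Consequences for CKDA and Gated DeltaProduct.** Both families meet the spectral hypothesis of Theorem 4 for all real gates and rates.

A Gated DeltaProduct transition with at most three factors has the form $\alpha\prod_j(I-\beta_jk_jk_j^\top)$ with scalar $\alpha$. It differs from $\alpha I$ by a matrix of rank at most three. It thus has at most three non-real eigenvalues, and hence at most one conjugate pair.

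For CKDA the bound is due to Siems et al. (2026). It also follows from the usual interlacing argument for rank-one updates (Golub, 1973). We have

$$\det(\lambda I-A)=R(\lambda)\prod_i(\lambda-\alpha_i),\qquad R(\lambda)=1+\beta\sum_i\frac{\alpha_ik_i^2}{\lambda-\alpha_i}.$$

If $R$ has $n$ distinct poles, it has $n$ zeros with multiplicity. The residue at a pole $\alpha_i$ has the sign of $\beta\alpha_i$, so a real zero lies between any two consecutive poles of equal sign. This accounts for at least $n-2$ zeros and leaves at most two non-real eigenvalues.

Hence, when each head reaches finitely many states, neither architecture tracks $S_5$ in one layer, even with rates above $2$ or gates outside $[-1,1]$.
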